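# Exponential size of explicit tracking controllers for input-constrained linear systems

Claude

*Autonomous unpublished manuscript*

*We show that explicit predictive tracking, in the usual formulation that penalizes input increments, is exponentially complex in the horizon for almost all plants and weights with no more inputs than outputs or states. Input bounds and one filtered periodic reference, chosen according to the data, suffice.*

**Abstract**

We study the size of the explicit solution of model predictive control when the plant is fixed and the control horizon $N$ grows. The cost penalizes tracking errors and input increments, and only the inputs are bounded. For almost every plant with no more inputs than outputs or states, and almost every choice of weights, there is a reference, consisting of a periodic signal and one decaying exponential, for which the controller has exponentially many critical regions and distinct feedback gains. For constant set-points and $m$ inputs, we obtain $2^{m(N-1)}$ regions on an open set of plants, reached from almost any given plant by adding arbitrarily small stable dynamics. Finally, for generic single-input single-output plants with poles in $(0,1)$, we determine the threshold at which an additional weight on the input makes the growth polynomial for all such references.

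*Keywords:* Predictive control; Piecewise linear controllers; Reference tracking; Constraints; Complexity

## 1. Introduction

Bemporad, Morari, Dua, and Pistikopoulos (2002) showed that linear model predictive control (MPC) is a piecewise affine feedback, which can be computed off-line and stored in a table. The value of this approach depends on the size of the table. Their upper bound on the number of gains counts all combinations of active constraints and is exponential in the horizon. They observed that far fewer combinations occur in practice. They also argued, in their Section 4.5, that the parameters added for reference tracking have little effect on the number of regions.

There are good reasons to suspect that the exponential bound is pessimistic. On a compact set of suitable initial states, the constrained regulator stops changing once the horizon is long enough (Chmielewski & Manousiouthakis, 1996). Its active sets have a rigid stagewise structure (Mönnigmann, 2019). Parametric programs with exponentially many pieces do exist (Murty, 1980; Gärtner, Jaggi, & Maria, 2012; Mairal & Yu, 2012), but their matrices are designed separately for each problem size. They say nothing about a prescribed time-invariant plant, whose matrices are determined for all horizons by finitely many numbers.

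In this paper we prove that, for tracking, exponential growth occurs for almost every plant. We use the tracking cost of Bemporad et al. (2002) with input bounds only, and assume that there are no more inputs than outputs or states.

- For almost all plants and weights, there are a period and a first-order filter such that tracking filtered periodic references requires $2^{cN}$ regions and gains, with $c>0$ (Theorem 1). The number of parameters does not grow with $N$.
- For constant set-points, almost every plant can be changed by arbitrarily small stable dynamics so that there are at least $2^{m(N-1)}$ regions. This survives all sufficiently small perturbations of the resulting state-space data (Theorem 2).
- For generic single-input single-output (SISO) plants with poles in $(0,1)$, a weight on the input itself gives polynomial growth from an explicit threshold on. Below the threshold, apart from countably many weights, exponential growth persists for some period and filter (Theorem 3).

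The bounds on the number of gains are unaffected by merging regions or by discarding their polyhedral descriptions (Kvasnica, Takács, Holaza, & Di Cairano, 2015). They also show that keeping the number of reference parameters independent of $N$, as in Arnström (2026), does not by itself guarantee a small table.

The proof rests on one observation. The Hessian of the problem is positive definite. If the initial state is adjusted so that the whole trajectory decays at a prescribed rate, the Hessian is replaced by another Laurent expansion of the same rational function. This expansion can have negative principal minors. A negative minor allows a complementarity problem to have several solutions (Samelson, Thrall, & Wesler, 1958), and here it gives one free binary choice per period. The decay rate plays a role similar to that of the discount factor in the chaotic optimal policies of Boldrin and Montrucchio (1986).

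Section 2 states the problem and proves two preliminary lemmas. Section 3 shows that the required minors exist for almost every plant. Sections 4–6 prove the three theorems, and Section 7 gives examples.

## 2. Model predictive control with reference tracking

Consider the system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and $m\le\min(n,p)$. Its transfer matrix is $G(z)=C(zI-A)^{-1}B=\sum_{j\ge1}g_jz^{-j}$. Given $x_0$, $u_{-1}$ and a reference $r$, the controller solves

$$\min_{u_0,\dots,u_{N-1}}\ J=\frac12\sum_{k=0}^{N-1}\Big(\|y_{k+1}-r_{k+1}\|_Q^2+\|u_k-u_{k-1}\|_R^2\Big)\quad\text{s.t. } u_{\min}\le u_k\le u_{\max}, \tag{2}$$

where $Q\succ0$, $R\succ0$ and $u_{\min}<u_{\max}$. This is problem (24) of Bemporad et al. (2002) with $N_u=N$ and $N_y=N+1$. The reference is either constant or of the form

$$r_k=\pi_k+\rho^k\tau,\qquad \pi_{k+L}=\pi_k,\quad 0<\rho<1. \tag{3}$$

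These are the responses of a first-order filter with pole $\rho$ to commands of period $L$. The numbers $L$ and $\rho$ are fixed, and $(x_0,u_{-1},\pi,\tau)$ are the parameters.

**Assumption 1.** The matrix $A$ has no eigenvalue at zero or on the unit circle, $(C,A)$ is observable, and $G(z)$ has rank $m$ for $|z|=1$.

### 2.1. Optimality conditions

Let $w_k=\partial J/\partial u_k$, and let a superscript denote a component. A feasible input is optimal if and only if

$$q_k=A'q_{k+1}+C'Q(y_k-r_k), \tag{4a}$$

$$w_k=R(2u_k-u_{k-1}-u_{k+1})+B'q_{k+1}, \tag{4b}$$

$$w_k^i>0\Rightarrow u_k^i=u_{\min}^i,\qquad w_k^i<0\Rightarrow u_k^i=u_{\max}^i, \tag{4c}$$

with the terminal conventions $q_{N+1}=0$ and $u_N=u_{N-1}$. Any two feasible pairs $(u,w)$ and $(\hat u,\hat w)$ that satisfy (4c) obey

$$(u^i-\hat u^i)(w^i-\hat w^i)\le0. \tag{5}$$

### 2.2. Regions and feedback gains

The *pattern* of a solution records whether each $u_k^i$ is at its lower bound, at its upper bound, or *free*. A *critical region* is a full-dimensional set of all parameters sharing one pattern. The optimizer is continuous in the parameters and affine on each region (Bemporad et al., 2002). We write $N_{\rm r}$ for the number of regions and $N_{\rm g}$ for the number of distinct gain matrices of the first move $u_0$.

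Suppose that, at some parameter, certain inputs are free and certain others have $w_k^i>0$. By continuity the same holds nearby, so some critical region has these inputs free and saturated, respectively. All our lower bounds use this remark.

**Lemma 1.** *For almost all $(A,B,C,Q,R)$ the following holds for every $N$. If $u_0^i$ is free in two regions, and the sets of times at which input $i$ is free differ, then the two regions have different gains.*

**Proof.** Let $H$ be the Hessian of (2) and $F$ the set of free indices. The gain from $u_{-1}$ to $u_0$ is the time-zero block of $H_{FF}^{-1}$, padded with zeros, multiplied by $R$. It therefore determines the diagonal entry of $H_{FF}^{-1}$ that belongs to $u_0^i$. This entry is a rational function of the data, and there are countably many pairs of free sets. So it suffices to separate each pair by one choice of data.

Take $Q=I$, $R=I$ and decoupled channels $b/(z-a)$. For channel $i$ we have $H=T+b^2K$, where $K_{kl}=a^{|k-l|}(1+O(a^2))$ as $a\to0$. The matrix $T$ is tridiagonal with rows $(-1,2,-1)$, except that its last diagonal entry is $1$. Let $\varphi$ be the first column of $T_{FF}^{-1}$. Then

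$$(H_{FF}^{-1})_{00}=\varphi_0-b^2\varphi'K_{FF}\varphi+b^4(K_{FF}\varphi)'T_{FF}^{-1}(K_{FF}\varphi)+O(b^6).$$

The matrix $T_{FF}$ has one block for each run of consecutive free times. The first diagonal entry of the inverse block is $l/(l+1)$ for a run of length $l$, or $1$ if the run ends at $N-1$. Hence $\varphi_0$ determines the first run.

If the first run ends at $e$, then $\varphi_e>0$. A later run starting at $j$ contributes $\varphi_e^2a^{2(j-e)}(\vartheta+O(a))$ to the coefficient of $b^4$, where $\vartheta$ is the diagonal entry just described. The earliest run in which two sets differ therefore separates them. □

### 2.3. Truncation of infinite trajectories

An *extremal* is a bounded, feasible solution $(\hat x,\hat u,\hat q,\hat w)$ of (1) and (4) on the infinite horizon, with no terminal condition. The next lemma is an exponential decay of sensitivity (compare Shin, Anitescu, & Zavala, 2022). We prove it with the exponential weights of Combes and Thomas (1973).

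**Lemma 2.** *Under Assumption 1 there is $\kappa>0$ with the following property. For every extremal and every $N>n+m$, there is $x_0$ such that the solution of (2) with $u_{-1}=\hat u_{-1}$ satisfies*

$$|u_k-\hat u_k|+|w_k-\hat w_k|\le Ke^{-\kappa(N-k)},\qquad 0\le k<N.$$

*The constant $K$ depends only on the data and on a bound for the extremal.*

**Proof.** Let $E^u$ be the unstable subspace of $A$. Minimize $\tilde J=J-\hat q_1'Ax_0$ over feasible inputs and over $x_0\in\hat x_0+E^u$. A minimizer solves (2) for its own $x_0$.

Write $\delta$ for deviations from the extremal. Use the coordinates $v_k=\delta u_k$ for $k<N$, and let $v_N$ be the unstable component of $\delta x_N$. Propagating the stable states forward and the unstable states backward, we see that $\delta x_k$ depends on $v_l$ with a coefficient that decays exponentially in $|k-l|$. The Hessian $\tilde H$ in these coordinates thus has blocks of size $O(\gamma^{|k-l|})$, for some $\gamma<1$.

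By Assumption 1 and the Hautus test, the system with state $(x_k,u_{k-1})$, input $u_k-u_{k-1}$ and output $y_k$ is observable. Each of its states is therefore bounded by the outputs and increments in a window of $n+m$ steps. This gives $\tilde H\succeq cI$ with $c>0$ independent of $N$. In particular, the minimizer exists.

Summation by parts shows that the differential of $\tilde J$ at $v=0$ is

$$\sum_{k<N}\hat w_k'\delta u_k-\hat q_{N+1}'A\,\delta x_N+(\hat u_N-\hat u_{N-1})'R\,\delta u_{N-1}.$$

So the gradient there is $(\hat w,0)+e$, with $|e_k|=O(\gamma^{N-k})$. At the minimizer $v$ the gradient is $(w,0)$, because the derivative along $E^u$ vanishes. By (5), $v_k'(\tilde Hv+e)_k\le0$ for every $k$.

Put $W=\operatorname{diag}(e^{-\kappa k})$. For small $\kappa$ we have $\gamma e^\kappa<1$ and $\|W\tilde HW^{-1}-\tilde H\|\le c/2$. Summing the inequalities with weights $e^{-2\kappa k}$ gives

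$$\|Wv\|\le(2/c)\|We\|=O(e^{-\kappa N}).$$

The same bound follows for $W(\tilde Hv+e)=W(w-\hat w,0)$. □

## 3. The Hessian on decaying sequences

Let $G_1$ be the first column of $G$, and define

$$f(z)=R_{11}(2-z-z^{-1})+G_1(1/z)'QG_1(z). \tag{6}$$

We have $f(1/z)=f(z)$. Under Assumption 1, $f>0$ on the unit circle and the second term of (6) vanishes at $z=0$. That term is therefore nonconstant, and $f$ has a nonzero pole in the unit disc.

**Assumption 2.** The poles of $f$ are simple, and two of them have equal modulus only if they are conjugate. The argument of each nonreal pole is an irrational multiple of $\pi$.

The finite nonzero poles of $f$ lie among the eigenvalues of $A$ and their reciprocals. Hence Assumption 2, like Assumption 1, excludes only a null set of plants.

For $\rho>0$, let $X_\rho$ be the space of two-sided sequences with finite norm $\sup_k\rho^{-k}|u_k|$, and let $\sigma$ be the forward shift. Let $\phi$ be a rational function without poles on $|z|=\rho$, with expansion $\sum_j\phi_jz^{-j}$ on that circle. Then $\phi(\sigma)$ acts boundedly on $X_\rho$ through the *Laurent matrix*

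$$\mathcal L_\rho(\phi)=(\phi_{k-l})_{k,l\in\mathbb Z}.$$

This matrix changes only when $\rho$ crosses the modulus of a pole.

Take $u^1\in X_\rho$, all other inputs zero, and $r_k=\rho^k\tau$. For all but finitely many $\rho\in(0,1)$, equations (1) and (4a) have unique solutions in $X_\rho$, and $G_1(1/\rho)\ne0$. Then (4b) gives

$$w^1_k=(f(\sigma)u^1)_k+t\rho^k,\qquad t=-G_1(1/\rho)'Q\tau, \tag{7}$$

and $t$ can be given any real value.

### 3.1. Folds

**Definition 1.** A real Laurent matrix *folds* if, for some finite $I\subset\mathbb Z\setminus\{0\}$, its principal minors on $I$ and on $I\cup\{0\}$ have strictly opposite signs. The empty minor is $1$.

**Lemma 3.** *Suppose that $\mathcal L_\rho(\phi)$ folds on $I$. For all but finitely many $\rho$ in the same pole-free annulus, there are $t\in\mathbb R$ and $c,K>0$ with the following property. For every sufficiently large $L$ and every $\Sigma\subseteq L\mathbb Z$, there are $a,b\in X_\rho$ of norm at most $K$ such that*

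1. *$b_k=(\phi(\sigma)a)_k+t\rho^k$;*
2. *$b=0$ on $(I+L\mathbb Z)\cup\Sigma$, and $a=0$ elsewhere;*
3. *$a_k\ge c\rho^k$ on $\Sigma$, and $b_k\ge c\rho^k$ on $L\mathbb Z\setminus\Sigma$.*

**Proof.** Write $\Phi=\mathcal L_\rho(\phi)$. First let $a$ be supported on $I\cup\{0\}$, and eliminate $a_I$ using $b_I=0$. This leaves

$$b_0=-\vartheta a_0+t\,e(\rho),\qquad e(\rho)=1-\Phi_{0I}\Phi_{II}^{-1}(\rho^j)_{j\in I}.$$

Here $-\vartheta$ is the ratio of the two minors, so $\vartheta>0$. The Laurent polynomial $e$ has constant term $1$. Avoid its zeros and put $t=1/e(\rho)$. There are then two solutions, $(a_0,b_0)=(0,1)$ and $(a_0,b_0)=(1/\vartheta,0)$.

Now divide the $k$th entry of each sequence by $\rho^k$. The forcing becomes constant, and the entries of the matrix decay exponentially away from the diagonal. Its restriction to $(I+L\mathbb Z)\cup\Sigma$ is block diagonal, with two types of invertible blocks, up to an error whose $\ell^\infty$ operator norm tends to zero as $L\to\infty$, uniformly in $\Sigma$. A Neumann series gives a solution of items 1 and 2. On every block it is uniformly close to the corresponding solution above, which proves item 3. □

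### 3.2. Existence of folds

We use the following formula of Day (1975), with the unit circle rescaled to radius $\rho$. Let

$$\phi(z)=\frac{c_0\prod_{i=1}^{M}(z-z_i)}{\prod_{l=1}^{k}(z-\delta_l)\prod_{l=1}^{h}(1-z/\eta_l)},\qquad |\delta_l|<\rho<|\eta_l|,$$

be in lowest terms, with distinct $z_i$ and $M\ge k+h$. Then the principal minor of $\mathcal L_\rho(\phi)$ on $j$ consecutive indices is

$$D_j=\sum_{|Z|=k}A_Z\,\omega_Z^{\,j},\qquad \omega_Z=c_0\prod_{z_i\notin Z}(-z_i). \tag{8}$$

The sum runs over sets $Z$ of $k$ zeros. The coefficients $A_Z$ are nonzero and independent of $j$.

If the input is used only at multiples of $\ell$, then at those times $f$ is replaced by the rational function $f_\ell$ defined by

$$f_\ell(z^\ell)=\frac1\ell\sum_{\zeta^\ell=1}f(\zeta z).$$

Its Laurent coefficients are every $\ell$th coefficient of $f$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $R_{11}$ lie outside a countable set determined by $(A,B,C,Q)$. Then there is $\rho\in(0,1)$, with no pole of $f$ on $|z|=\rho$, such that one of the following holds:*

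*(a) $\mathcal L_\rho(f)$ folds;*

*(b) for some $\ell$, the function $f_\ell$ has no zero of modulus $\rho^\ell$, and $\mathcal L_{\rho^\ell}(1/f_\ell)$ folds.*

**Proof.** *Case I: $f$ has a nonreal pole.* Take such a pole $\mu$ with $|\mu|<1$, and write

$$f(z)=\hat f(z)+\frac{bz}{z-\mu}+\frac{\bar bz}{z-\bar\mu},\qquad b\ne0,$$

where $\hat f$ is analytic near $|z|=|\mu|$. Let $c$ be the constant Laurent coefficient of $\hat f$ there. The diagonal entry of $\mathcal L_\rho(f)$ is $c$ for $\rho$ just below $|\mu|$, and $c_+=c+2\operatorname{Re}b$ for $\rho$ just above. If either is negative, (a) holds with $I=\emptyset$. Assume from now on that $c,c_+\ge0$.

For any $\psi$, Assumption 2 gives a sequence $\ell\to\infty$ along which $(\mu/|\mu|)^\ell\to e^{\mathrm i\psi}$. Taking every $\ell$th coefficient turns $z/(z-\mu)$ into $z/(z-\mu^\ell)$. Hence, uniformly on each circle $|\xi|=\varrho\ne1$,

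$$f_\ell(|\mu|^\ell\xi)\longrightarrow\frac{c_+\xi^2-2\beta\xi+c}{(\xi-e^{\mathrm i\psi})(\xi-e^{-\mathrm i\psi})},\qquad \beta=\operatorname{Re}\big((c+b)e^{-\mathrm i\psi}\big). \tag{9}$$

Since $|c+b|^2-cc_+=|b|^2>0$, we can choose $\psi/\pi$ irrational with $\beta^2>cc_+\ge0$. The numerator in (9) then has two real zeros of different moduli, where $0$ and $\infty$ are allowed. Choose $\varrho\ne1$ between these moduli.

Apply (8), with $k=1$, to the reciprocal of the limit in (9). It gives $D_j=\operatorname{Re}(A_0\omega^j)$, where $A_0\ne0$ and $\omega$ is a nonzero real multiple of $e^{\mathrm i\psi}$. Thus $D_{j-1}D_j<0$ for some $j$. This inequality persists for large $\ell$ in the sequence, and rescaling the variable does not change principal minors. So (b) holds with $\rho=|\mu|\varrho^{1/\ell}$.

*Case II: all poles of $f$ are real.* Each principal minor of each $\mathcal L_\rho(f)$ is a polynomial in $R_{11}$. Its leading coefficient is a principal minor of the second-difference matrix, and is positive. Outside a countable set of $R_{11}$, no minor vanishes. A negative minor on a minimal index set then gives a fold, after a translation.

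We therefore suppose that all principal minors are nonnegative, for all admissible $\rho<1$, and derive a contradiction.

Let the poles in the unit disc be $d_0=0,d_1,\dots,d_\nu$, in order of increasing modulus, where $\nu\ge1$. For $\lambda\ge0$, the function $f+\lambda$ has $\nu+1$ zeros in the open disc, and its other zeros are their reciprocals. Fix $k\in\{1,\dots,\nu\}$ and $|d_{k-1}|<\rho<|d_k|$. When the zeros are simple, (8) applies to $f+\lambda$, with

$$\omega_Z=\frac{c_k}{\prod_{z_i\in Z}z_i}. \tag{10}$$

The constant $c_k$ is real and independent of $\lambda$. By our supposition, $D_j(\lambda)$ is a polynomial with nonnegative coefficients, since these are sums of principal minors.

*Step 1: for $\lambda>0$, all zeros of $f+\lambda$ are real.* Otherwise there is an interval of $\lambda$ on which all zeros are simple and analytic in $\lambda$, and one of them, $z(\lambda)$, is nonreal and lies in the disc. Shrink the interval so that the set $Z_0$ of branches of smaller modulus is constant. Put $k=|Z_0|+1$. As $\bar z$ is also a zero, $k\le\nu$.

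On this interval $\omega=\omega_{Z_0\cup\{z\}}$ has maximal modulus in (8). The terms of maximal modulus arise by adding one zero to $Z_0$, so they are pairwise distinct. The term $\omega^j$ is therefore not cancelled, either at $\lambda$ or at nearby complex values. From $|D_j(\lambda+\mathrm i\epsilon)|\le D_j(|\lambda+\mathrm i\epsilon|)$, taking $j$th roots and upper limits, we obtain

$$|\omega(\lambda+\mathrm i\epsilon)|\le\big|\omega(|\lambda+\mathrm i\epsilon|)\big|=|\omega(\lambda)|+O(\epsilon^2)$$

for small $\epsilon$ of either sign. Hence $\operatorname{Im}(\omega'/\omega)=0$, and $\omega$ has constant argument on the interval.

The product over $Z_0$ is real. By (10), $z(\lambda)$ moves along a fixed nonreal ray, say of angle $\theta$. Since $f$ is real on a segment of this ray, $f(te^{\mathrm i\theta})=f(te^{-\mathrm i\theta})$ identically in $t$. This contradicts $f(z)\sim-R_{11}/z$ at zero.

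A multiple real zero would produce nonreal zeros for a nearby $\lambda$, so the zeros are also simple. Those in the disc form analytic branches $z_0(\lambda),\dots,z_\nu(\lambda)$, with $z_i\to d_i$ as $\lambda\to\infty$. Each branch has constant sign, and $z_0\sim R_{11}/\lambda$ is positive. Their ranges are disjoint intervals, because $z$ determines $\lambda=-f(z)$.

*Step 2: $|z_0(\lambda)|\le\dots\le|z_\nu(\lambda)|$.* Outside a discrete set of $\lambda$ the moduli are distinct. Then (8) has a single dominant term, and $D_j\ge0$ forces its $\omega_Z$ to be positive. By (10), the product of the $k$ smallest zeros has a sign independent of $\lambda$, for each $k$. The zeros, listed by modulus, thus always have the same sequence of signs. Branches of equal sign cannot cross, so the order is the one that holds for large $\lambda$. Continuity covers the remaining values.

*Step 3: the sum of the zeros.* Put $s=z+1/z$, $s_i=d_i+1/d_i$ for $i\ge1$, and $\gamma_i=z_i+1/z_i$. The second term of (6) is a strictly proper rational function of $s$ with simple poles $s_1,\dots,s_\nu$. Comparing the two leading coefficients in the numerator of $f+\lambda$ gives

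$$\gamma_0+\sum_{i=1}^{\nu}(\gamma_i-s_i)=2+\lambda/R_{11}. \tag{11}$$

Set $a_0=\gamma_0$. For $i\ge1$ write $\gamma_i-s_i=a_i-b_i$, where

$$(a_i,b_i)=\begin{cases}(|\gamma_i|,|s_i|)&\text{if } z_i>0,\\ (|s_i|,|\gamma_i|)&\text{if } z_i<0.\end{cases}$$

We claim that $a_{i-1}\ge b_i$. For real $z$ in the disc, $|z+1/z|$ decreases with $|z|$. There are three cases.

- If $z_{i-1}>0>z_i$, the claim is Step 2.
- If $z_{i-1}<0<z_i$, it follows from $|d_{i-1}|<|d_i|$.
- If the signs agree, the range of $z_{i-1}$ lies entirely closer to zero than that of $z_i$. The closures of these ranges contain $d_{i-1}$ and $d_i$, which gives the claim.

The left side of (11) is therefore at least $a_\nu$. As $\lambda\to0$, the number $a_\nu$ stays above a constant greater than $2$, because $|d_\nu|<1$ and $f>0$ on the unit circle. This contradicts (11). □

## 4. Complexity for periodic references

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $R_{11}$ lie outside the countable set of Lemma 4. Then there are $L$, $\rho\in(0,1)$, $c>0$ and one reference of the form (3) such that*

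$$N_{\rm r}\ge2^{cN}\quad\text{for all sufficiently large }N.$$

*The bound holds in the space of $(x_0,u_{-1})$ with this reference fixed, and also when $(\pi,\tau)$ are parameters. The conclusion persists for all sufficiently close data, with the same $L$ and $\rho$ and an adjusted reference. For almost all $(A,B,C,Q,R)$, also $N_{\rm g}\ge2^{cN}$.*

**Proof.** *Decaying solutions.* We first find $L$, $\rho$, $\tau$, $c_0>0$ and an $L$-periodic set $P$ disjoint from $L\mathbb Z$ with the following property. For every $\Sigma\subseteq L\mathbb Z$, equation (7) has a solution, bounded in $X_\rho$ uniformly in $\Sigma$, such that

$$\begin{aligned}&w^1=0\ \text{ on }P\cup\Sigma,&&u^1=0\ \text{ elsewhere},\\ &u^1_k\ge c_0\rho^k\ \text{ on }\Sigma,&&w^1_k\ge c_0\rho^k\ \text{ on }L\mathbb Z\setminus\Sigma.\end{aligned} \tag{12}$$

Take $\rho$ from Lemma 4, moved slightly to avoid the finitely many exceptions in (7) and Lemma 3.

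In case (a), apply Lemma 3 to $f$. Put $u^1=a$, $w^1=b$ and $P=I+L\mathbb Z$.

In case (b), apply Lemma 3 to $1/f_\ell$, with radius $\rho^\ell$ and a large period $L'$. Its first item becomes

$$a_i=(f_\ell(\sigma)b)_i-tf_\ell(\rho^\ell)\rho^{\ell i}.$$

Put $u^1_{\ell i}=b_i$ and $u^1=0$ at all other times. For a suitable $\tau$, (7) then gives $w^1_{\ell i}=a_i$. Take $L=\ell L'$, and let $P$ consist of the times $\ell i$ with $i\notin(I\cup\{0\})+L'\mathbb Z$. Using the set $L'\mathbb Z\setminus(\Sigma/\ell)$ in Lemma 3 gives (12).

*A periodic extremal.* Let $\bar u^1$ be the midpoint of its bounds on $P$. Put every other entry of $\bar u$ at its lower bound. Let $\bar w^1=0$ on $P\cup L\mathbb Z$, and let every other entry of $\bar w$ equal $1$. This pair satisfies (4c).

Since $A$ has no eigenvalue on the unit circle, (1) and (4a) have unique $L$-periodic solutions for each $L$-periodic reference $\pi$. The reference contributes $-G(\sigma^{-1})'Q\pi$ to (4b). This operator maps onto the $L$-periodic sequences, because $G$ has rank $m$ at the $L$th roots of unity. So some $\pi$ makes (4b) equal to $\bar w$.

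*Superposition.* Fix a small $\epsilon>0$, independent of $\Sigma$. By (12), the pair $(\bar u+\epsilon u,\bar w+\epsilon w)$ is feasible and satisfies (4c) for all $k\ge0$. We obtain one extremal for each $\Sigma$. These extremals are uniformly bounded and share the reference $\pi_k+\epsilon\rho^k\tau$.

*Finite horizons.* Apply Lemma 2, and choose $c_1>0$ with $c_1(\kappa+\log(1/\rho))<\kappa$. For large $N$ and $k\le c_1N$, the error $Ke^{-\kappa(N-k)}$ is smaller than $\epsilon c_0\rho^k$. At the multiples of $L$ in this range, the solution of (2) therefore has $u_k^1$ free if $k\in\Sigma$, and $w_k^1>0$ otherwise.

Restrict to sets with $0\in\Sigma$. The remark in Section 2.2 gives $2^{\lfloor c_1N/L\rfloor}$ different regions, whether or not the reference is a parameter. In all of them $u_0^1$ is free, so Lemma 1 gives the bound on $N_{\rm g}$.

Finally, after Lemma 4 the construction used only Assumption 1, the fold, and the estimates of Lemma 3. All three persist under small changes of the data, with $\rho$, $\ell$ and $L$ fixed. □

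## 5. Constant set-points

Theorem 1 leaves the plant unchanged and chooses the reference. We now keep the reference constant and change the plant slightly.

**Theorem 2.** *Let $A$ have no eigenvalue at zero or on the unit circle, let $\operatorname{rank}CB=m$, and let $\epsilon>0$. There is a plant of order $n+4m+1$, obtained by adding stable modes, whose transfer matrix differs from $G$ by less than $\epsilon$ on the unit circle, with the following property. For all data in a neighborhood of this plant and of $(Q,R)$, all input bounds, and all $N\ge2$, problem (2) with a constant set-point as a parameter has*

$$N_{\rm r}\ge2^{m(N-1)}.$$

*For almost all data in the neighborhood, $N_{\rm g}\ge2^{m(N-2)}$.*

**Proof.** *The plant.* Choose $\Xi$ with $g_1'Q\Xi=I$. Put

$$\Gamma_2=\Xi R,\qquad\Gamma_1=-\Xi(I+2R+g_2'Q\Gamma_2),\qquad \Delta(z)=\frac{\Gamma_2+(\Gamma_1-2\Gamma_2/\eta)z}{z^2(1-z/\eta)^2}.$$

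On the unit circle $\Delta=O(\eta)$. Fix $\eta\in(0,1)$ so that $\|\Delta\|<\epsilon$ there. At infinity $\Delta=O(z^{-3})$, so adding it preserves $g_1$ and $g_2$. Moreover,

$$G+\Delta=\Gamma_2z^{-2}+\Gamma_1z^{-1}+C_s(zI-A_s)^{-1}B_s,$$

with $A_s$ invertible of order $n+2m$. Realize the first two terms by a shift register $x^f$ of order $2m$, and the last by a state $x^s$. Add a scalar state $t_{k+1}=\rho t_k$ that contributes $\rho^{-1}\Xi\mathbf 1t_k$ to $y_k$, where $\mathbf 1$ is the vector of ones. This state does not change the transfer matrix.

*The gradient.* Measure all variables from the steady state with input $u_{\min}$, and take its output as the set-point. The lower bounds become $u_k\ge0$. For $v\in[0,2]^{mN}$ with $v_{N-1}=0$, define a trajectory by

$$u_k=t_kv_k,\qquad t_0=1,\quad u_{-1}=0,\quad x_0^f=0,\quad x_N^s=0. \tag{13}$$

For small $\rho$, backward propagation gives $x_k^s=O(\rho^k)$. Therefore

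$$y_{k+1}=\Gamma_2u_{k-1}+\Gamma_1u_k+\Xi\mathbf 1\rho^k+O(\rho^{k+1}),$$

with constants independent of $\rho$, $N$ and $v$. In particular, $y_{k+2}=\Gamma_2u_k+O(\rho^{k+1})$, and $y_{k+j}=O(\rho^{k+j-2})$ for $j\ge3$.

The last term of (4b) is the sum of the vectors $Qy_{k+j}$ multiplied by the transposed Markov parameters, which grow at most geometrically. The choice of $\Gamma_2$ cancels $u_{k-1}$, and the choice of $\Gamma_1$ makes the coefficient of $u_k$ equal to $-I$. Hence

$$w_k/t_k=\mathbf 1-v_k+O(\rho). \tag{14}$$

This also holds for $k=N-1$, where $v_k=0$. Fix $\rho$ so small that the error in (14) is at most $1/4$ in each component, and that $\rho\|A_s^{-1}\|$ and $\rho$ times the norm of the full state matrix are at most $1/2$.

*Perturbations.* The three diagonal blocks have disjoint spectra. Every nearby plant is therefore similar to a block diagonal plant with nearby blocks. Define (13) in those coordinates. Each ratio $t_{k+1}/t_k$ is now an affine function of $v_k$, uniformly close to $\rho$.

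The recursion for $x_k^f/t_k$ is a forward contraction in a suitable norm, since the nominal block is nilpotent. The recursions for $x_k^s/t_k$ and $q_k/t_k$ are backward contractions. Thus $w_k/t_k$ is close to its nominal value, uniformly in $N$, $k$ and $v$. On a neighborhood of the data,

$$\|w_k/t_k-(\mathbf 1-v_k)\|_\infty\le1/2. \tag{15}$$

*All patterns occur.* Let $F\subseteq\{0,\dots,N-2\}\times\{1,\dots,m\}$, and set $v=0$ outside $F$. By (15), the continuous map

$$v_k^i\mapsto v_k^i+w_k^i/t_k,\qquad(k,i)\in F,$$

sends $[0,2]^F$ into $[1/2,3/2]^F$. By Brouwer's theorem it has a fixed point. There $u_k^i>0$ and $w_k^i=0$ on $F$, while $u_k^i=0$ and $w_k^i\ge t_k/2$ outside $F$.

Scale the trajectory down until the upper bounds are inactive. It is then optimal, with free set $F$. The remark in Section 2.2 gives the bound on $N_{\rm r}$. Lemma 1, applied to the sets $F$ in which all of $u_0$ is free, gives the bound on $N_{\rm g}$. □

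These regions meet every neighborhood of one steady state. Output or rate constraints that are inactive there do not remove them.

The effect is due to the set-point being a parameter. Consider a stable plant satisfying Assumption 1, and fix $r=G(1)\bar u$ with $\bar u$ strictly inside the bounds. On a bounded set of $(x_0,u_{-1})$, the gradient at the constant input $\bar u$ is $O(\gamma^k)$. The estimate in Lemma 2, with weights $e^{\kappa k}$, gives $|u_k-\bar u|=O(e^{-\kappa k})$. Only a bounded number of initial moves can saturate, so the number of regions on that set is bounded in $N$. Freeing the set-point can thus turn a bounded count into $2^{m(N-1)}$.

## 6. Dependence on an input weight

We now add $Su_k^2$, with $S\ge0$, inside the sum in (2) for a SISO plant. This adds $Su_k$ to $w_k$ and replaces $f$ by $f+S$.

The next lemma is a discrete nonoscillation result of the kind studied by Levin (1969) and Hartman (1978). Its proof adapts the knot insertion argument of Lane and Riesenfeld (1983). Zeros are ignored when counting sign changes.

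**Lemma 5.** *Let $p_0,\dots,p_{M-1}$ be real polynomials of degree $d$ with the same leading coefficient, and put $[v]=\sum_lv_lz^lp_l(z)$. Suppose that $[v]$ has at least $d$ positive zeros, counted with multiplicity, for every nonzero $v\ge0$. If $v\ne0$ and $[v]$ has at most $K$ nonzero coefficients, then $v$ has at most $K-d-1$ sign changes.*

**Proof.** Suppose $v\ge0$ is nonzero and $[v]$ is supported on $d+1$ exponents. By Descartes' rule, these coefficients are nonzero and alternate in sign. The highest has the sign of the common leading coefficient.

Let $E\subseteq\{0,\dots,M+d-1\}$. We claim that there are nonzero vectors $v^{(i)}\ge0$, one for each window of $d+1$ consecutive elements of $E$, with three properties:

- $[v^{(i)}]$ is supported on window $i$;
- they span all $v$ for which $[v]$ is supported on $E$;
- $\sum_ic_iv^{(i)}$ has no more sign changes than $(c_i)$.

For the full set, take the unit vectors. Now remove an exponent $t$ from $E$. The windows containing $t$ are consecutive, and their coefficients of $z^t$ alternate in sign. Replace their vectors by the positive combinations of adjacent pairs that cancel $z^t$.

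The first two properties are preserved. The old coefficients $c_i$ arise from the new ones by inserting nonnegative combinations of neighbors and deleting entries, which cannot add sign changes. This proves the claim. Taking $E$ to be the support of $[v]$ proves the lemma. □

**Theorem 3.** *Consider a minimal SISO plant with distinct poles in $(0,1)$, and with no zero on the unit circle or at the reciprocal of a pole. Define*

$$S^*=\sup\{\lambda>0:\ f+\lambda\text{ has a nonreal zero}\}.$$

*Then $0<S^*<\infty$, and the following hold.*

*(i) If $S\ge S^*$, then for every $L$ and $\rho\in(0,1)$ we have $N_{\rm r}=O(N^{(4n+6)L})$ over the whole parameter space.*

*(ii) For all but countably many $S\in[0,S^*)$, there are $L$, $\rho$ and $c>0$ such that $N_{\rm r}\ge2^{cN}$ for all large $N$.*

**Proof.** For large $\lambda$, the zeros lie near the simple real poles of $f$, including $0$ and $\infty$, and are positive. So $S^*<\infty$. If they were real for all $\lambda>0$, they would remain positive and keep their order. Step 3 of Lemma 4 excludes this, so $S^*>0$.

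For (ii), apply Step 1 of Lemma 4 to $f+S$. It shows that some $\mathcal L_\rho(f+S)$ has a negative principal minor. The minors are monic polynomials in $S$, so outside a countable set none vanishes and the matrix folds. Lemma 2 and the proof of Theorem 1 then apply, with the additional term $Su_k$ in (4b).

For (i), let $a$ be the characteristic polynomial of $A$, and put

$$\alpha(z)=z^{n+1}a(z)a(1/z),\qquad\chi_\lambda=\alpha\,(f+S+\lambda).$$

Each $\chi_\lambda$ is a palindromic polynomial of degree $2n+2$, whose leading coefficient does not depend on $\lambda$. For $\lambda>0$ its zeros are real. As in Lemma 4, they are simple and form branches with disjoint ranges, and here all branches are positive.

Take any solution, and put $M=N-L$. For $0\le k<M$, let $\delta u_k=u_{k+L}-u_k$ and $\delta w_k=w_{k+L}-w_k$. Eliminate $x$ and $q$ from (1) and (4) by the Cayley–Hamilton theorem. The difference removes $\pi$, and the operator $\sigma-\rho$ removes $\tau$. With $d=2n+3$, we get

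$$(\sigma-\rho)\alpha(\sigma)\,\delta w=(\sigma-\rho)\chi_0(\sigma)\,\delta u\qquad\text{at }0\le k<M-d. \tag{16}$$

We claim that $\delta u-\delta w$ has at most $2n+2$ sign changes.

By (5), $\Theta\,\delta w+(I-\Theta)\delta u=0$ for some diagonal $\Theta$ with entries in $[0,1]$. We first reduce to entries in $(0,1)$. Let $T\succ0$ be the $M\times M$ section of $\mathcal L_1(f+S)$, and put $e=\delta w-T\delta u$. Every pair $(v,Tv)$ satisfies (16), and hence so does every pair $(v,Tv+e)$.

The matrix $\Theta T+I-\Theta$ is invertible, since a null vector would satisfy $v'Tv\le0$. So the solution of

$$\Theta(Tv+e)+(I-\Theta)v=0$$

depends continuously on $\Theta$. Sign changes persist under small perturbations. It therefore suffices to prove the claim for a pair $(v_k,-\lambda_kv_k)$ that satisfies (16), with all $\lambda_k>0$.

Put $p_l(z)=(1-\rho z)\chi_{\lambda_l}(z)$. By (16) and palindromy, only the first $d$ and the last $d$ coefficients of $[v]$ can be nonzero.

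To check the hypothesis of Lemma 5, choose $0<\lambda_-<\lambda_l<\lambda_+$ for all $l$. The branches of zeros map $[\lambda_-,\lambda_+]$ to $2n+2$ disjoint intervals of positive numbers, free of poles of $f$. For a nonzero $\tilde v\ge0$, the function

$$\sum_l\tilde v_lz^l\big(f(z)+S+\lambda_l\big)$$

has opposite signs at the ends of each interval. Together with the factor $1-\rho z$, this gives $d$ positive zeros. Lemma 5, with $K=2d$, proves the claim.

On each residue class modulo $L$, the sequence $u_k-w_k$ therefore consists of at most $2n+3$ monotone pieces. By (4c), $u_k$ is the projection of $u_k-w_k$ onto $[u_{\min},u_{\max}]$. Its status changes at most twice on each piece. Each class has $O(N^{4n+6})$ possible patterns, which proves (i). □

## 7. Examples

### 7.1. A two-input tracking problem

The tracking example of Bemporad et al. (2002, Section 7.2) has the plant

$$\frac{10}{100s+1}\begin{bmatrix}4&-5\\-3&4\end{bmatrix},$$

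with sampling time $2$, $Q=I$ and $R=0.1I$. They report nine regions for one control move and a constant set-point.

With a zero-order hold and $a=e^{-0.02}$, Assumption 1 holds, and

$$f(z)=0.1(2-z-z^{-1})+\frac{2500(1-a)^2}{(z-a)(z^{-1}-a)}.$$

For $0<\rho<a$, the section of $\mathcal L_\rho(f)$ on $\{0,1\}$ is

$$\begin{bmatrix}0.2&-0.1-h\\-0.1&0.2\end{bmatrix},\qquad h=\frac{2500(1-a)^2}{a}=10^4\sinh^2(0.01)>1.$$

Its determinant is $0.03-0.1h<0$, so the matrix folds with $I=\{1\}$. The proof of Theorem 1 now applies directly. For all but finitely many filter poles $\rho\in(0,a)$, and every sufficiently large period, the number of regions grows exponentially with the number of control moves.

### 7.2. A first-order plant

Let $G(z)=b/(z-a)$ with $0<a<1$ and $b\ne0$. In the variable $s=z+z^{-1}-2$, the equation $f+\lambda=0$ reads

$$(\lambda-Rs)\big((1-a)^2-as\big)+Qb^2=0.$$

Its discriminant is $(\lambda a-R(1-a)^2)^2-4aQRb^2$, and its roots are positive whenever they are real. Hence

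$$S^*=\frac{R(1-a)^2+2|b|\sqrt{aQR}}{a}.$$

Even this plant has exponentially many regions for a suitable reference (3), for all but countably many $S<S^*$. For $S\ge S^*$ the growth is polynomial for every fixed period and filter.

## 8. Conclusions

For the increment formulation of tracking MPC, with no more inputs than outputs or states, almost every plant and choice of weights admits a filtered periodic reference whose exact table of gains is exponential in the horizon. With constant set-points, exponential growth holds on open sets of plants obtained by adding arbitrarily small dynamics. For the SISO plants of Theorem 3, the real zeros of $f+\lambda$ determine how much input weight prevents it.

The period, the filter pole and the rate $c$ in Theorem 1 depend on the data. We do not claim exponential growth for almost every reference, or for almost every plant of a fixed order with constant set-points. The references used have weakly active constraints in steady state, and an exact solution over a parameter set that contains them must still list all these regions.

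The regions can be very small, and the bounds concern exact tables of regions or gains. They do not exclude compact approximations, or representations that compute the gains without storing them, such as the networks studied by Karg and Lucia (2020).

## References

Arnström, D. (2026). Reference condensation for model predictive control with preview. arXiv:2604.17098.

Bemporad, A., Morari, M., Dua, V., & Pistikopoulos, E. N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, *38*(1), 3–20.

Boldrin, M., & Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, *40*, 26–39.

Chmielewski, D., & Manousiouthakis, V. (1996). On constrained infinite-time linear quadratic optimal control. *Systems and Control Letters*, *29*(3), 121–130.

Combes, J. M., & Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, *34*, 251–270.

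Day, K. M. (1975). Toeplitz matrices generated by the Laurent series expansion of an arbitrary rational function. *Transactions of the American Mathematical Society*, *206*, 224–245.

Gärtner, B., Jaggi, M., & Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, *3*(1), 168–195.

Hartman, P. (1978). Difference equations: Disconjugacy, principal solutions, Green's functions, complete monotonicity. *Transactions of the American Mathematical Society*, *246*, 1–30.

Karg, B., & Lucia, S. (2020). Efficient representation and approximation of model predictive control laws via deep learning. *IEEE Transactions on Cybernetics*, *50*(9), 3866–3878.

Kvasnica, M., Takács, B., Holaza, J., & Di Cairano, S. (2015). On region-free explicit model predictive control. *Proceedings of the 54th IEEE Conference on Decision and Control*.

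Lane, J. M., & Riesenfeld, R. F. (1983). A geometric proof for the variation diminishing property of B-spline approximation. *Journal of Approximation Theory*, *37*, 1–4.

Levin, A. Yu. (1969). Non-oscillation of solutions of the equation $x^{(n)}+p_1(t)x^{(n-1)}+\dots+p_n(t)x=0$. *Russian Mathematical Surveys*, *24*(2), 43–99.

Mairal, J., & Yu, B. (2012). Complexity analysis of the Lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*.

Mönnigmann, M. (2019). On the structure of the set of active sets in constrained linear quadratic regulation. *Automatica*, *106*, 61–69.

Murty, K. G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming*, *19*, 213–219.

Samelson, H., Thrall, R. M., & Wesler, O. (1958). A partition theorem for Euclidean $n$-space. *Proceedings of the American Mathematical Society*, *9*, 805–807.

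Shin, S., Anitescu, M., & Zavala, V. M. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, *32*(2), 1156–1183.
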